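# A Helly type learning algorithm for maximum entropy Optimality Theory with arbitrary candidate sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much data is needed to learn a maximum entropy grammar when candidate sets may be infinite and neither violation counts nor ranks are bounded. Let there be $N$ constraints, and let each observation be compatible with at most $s$ outputs, so that $s=1$ means no hidden structure. We give an algorithm which computes a ranking from $2n$ independent observations of an arbitrary distribution, where $n\ge N$. Its expected squared Hellinger error is at most an absolute constant times the sum of the best attainable error and
$$\frac Nn\ln\frac{2sn}{N}.$$
The bound holds for every evaluation kernel whose upper level sets, as sets of rankings, are closed and convex. For $N\ge3$ and $s\ge2$ the rate, capped at one, is optimal up to a constant. For $s=1$ it is optimal up to the logarithm. The algorithm stores its sample, and we make no claim of computational efficiency.

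Entropy maximization itself admits no such bound. With five constraints it can be inconsistent on data produced by a maximum entropy grammar. Finally, for data without hidden structure, we show that a damped form of Jäger's gradual algorithm converges almost surely over any generator, provided the cross entropy has a finite minimum at a unique ranking.

## Notation and abbreviations

| | |
|---|---|
| $\#A$ | number of elements of $A$ |
| $\lVert v\rVert$ | Euclidean norm |
| $e_l$ | $l$-th canonical basis vector |
| $\mathbb N_M$ | the set $\{1,\dots,M\}$ |
| OT | Optimality Theory |

## Introduction

A basic attraction of deterministic OT is that the amount of data needed for learning is governed by the number of constraints alone (Tesar and Smolensky, 2000; Riggle, 2009). It does not matter how many candidates the generator supplies, or how many violations they incur. This is important, because epenthesis and recursion make both numbers unbounded.

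Maximum entropy grammars (Goldwater and Johnson, 2003) extend OT to variable data. Fischer (2005) derived them for infinite generators and analysed the learning algorithm of Jäger (2003). His convergence results require finite candidate sets, moment conditions and a regular empirical distribution. He left open the analysis for infinite candidate sets, and touched only briefly on the speed of convergence and on learners who must reconstruct part of what they hear (sections 3.1, 3.2.2 and 3.4 of that work). These points lead to one question: does the number of constraints still govern learning once evaluation is stochastic?

We show that it does, although entropy maximization is not the procedure which achieves this.

Several special cases are known.

- For a single input the model is an ordinary exponential family, which Vapnik–Chervonenkis theory handles (Devroye and Lugosi, 2001).
- With two candidates per input it is logistic regression. Baraud and Chen (2024) obtain a Hellinger bound of our type for this and other one-parameter response families.
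- For deterministic linear evaluation with arbitrarily many candidates, Daniely and Shalev-Shwartz (2014) give a compression scheme whose size depends only on the dimension. They also show that empirical risk minimization can fail.
- Cohen and Smith (2012) bound the sample complexity of probabilistic grammars under assumptions on the data distribution.

With many inputs, many candidates and stochastic evaluation, every input brings its own normalizing constant. Three constraints then suffice for the likelihoods to shatter arbitrarily many observations (section 2.3). We know of no earlier bound in this setting that is independent of the generator.

Our proof uses Helly's theorem twice. The first use shows that no ranking can be far better than the truth on many observations at once. This lets the learner estimate the true probability of most observations up to a large but controlled factor. The second use turns these rough estimates into a short list which contains an accurate ranking.

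The tools have known sources. The first use follows the standard proof of the fractional Helly theorem (Katchalski and Liu, 1979; Matoušek, 2002). The second is a sample compression argument (Floyd and Warmuth, 1995), in the form used for random convex programs by Calafiore and Campi (2005). Learning a distribution by compression and subsequent selection is due to Ashtiani et al. (2020). The selection rule is that of Baraud and Birgé (2018).

Chapter 1 fixes the framework, shows that entropy maximization can fail, and states the algorithm. Chapter 2 contains the main result (theorem 2.1), the lower bounds (theorem 2.2) and the gradual learner (theorem 2.3). Chapter 3 interprets the results. Facts about convex sets and the Hellinger distance are proved in appendices A and B.

# Chapter 1. Evaluation kernels, maximum entropy and learning

## 1.1 Stochastic Optimality Theory with hidden structure

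### 1.1.1 Unimodal evaluation kernels

Let $I$ and $O$ be countable sets of inputs and outputs. Let $G\subseteq I\times O$ be a generator with non-empty candidate sets $O_i$, and let $\mathcal R\subseteq\mathbb R^N$ be a non-empty closed convex set of rankings.

An *evaluation kernel* is a family of numbers $p_r(o|i)\ge0$, for $r\in\mathcal R$ and $(i,o)\in G$, with $\sum_{o\in O_i}p_r(o|i)\le1$. Any missing mass is given to a symbol $\bot$, meaning that evaluation returns nothing. This symbol never occurs in the data, so it always counts as an error.

**Definition 1.1.** An evaluation kernel is *unimodal* iff the set
$$U(i,o,t):=\{r\in\mathcal R\mid p_r(o|i)\ge t\}$$
is closed and convex for all $(i,o)\in G$ and $t\ge0$.

**Example 1.** *Maximum entropy grammars.* For a feature function $c:G\to\mathbb N_0^N$ set
$$p_r(o|i):=\Big(\sum_{\tilde o\in O_i}\exp\big(-\langle r,c(i,\tilde o)-c(i,o)\rangle\big)\Big)^{-1},\tag{1.1}$$
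where $1/\infty=0$. The sum is a convex and lower semicontinuous function of $r$. Hence the kernel is unimodal for every $G$, $c$ and $\mathcal R$. Real-valued constraints would do as well. ◊

**Example 2.** *Noisy Harmonic Grammar* (cf. Boersma and Pater, 2016). Let $Y$ be standard normal in $\mathbb R^N$, and let $p_r(o|i)$ be the probability that $o$ is the unique minimizer of $\langle r+Y,c(i,\cdot)\rangle$. This is the Gaussian measure of a translated convex set. It is continuous and log-concave in $r$ (Prékopa, 1973), so the kernel is unimodal. ◊

### 1.1.2 The learning problem

Each output $o$ has an *overt form* $y(o)$, and the learner observes pairs $x=(i,y(o))$. Let $\mathcal X$ be the set of these pairs. For $x=(i,y)\in\mathcal X$ put
$$A(x):=\{o\in O_i\mid y(o)=y\},\qquad p_r(x):=\sum_{o\in A(x)}p_r(o|i).$$
The *ambiguity* is at most $s$ if $\#A(x)\le s$ for all $x$. Fischer's setting is $s=1$. Ambiguity puts no restriction on the size of the candidate sets.

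The observations $X_1,X_2,\dots$ are independent, with an arbitrary distribution $P$ on $\mathcal X$. The learner knows the kernel, but neither $P$ nor its input marginal $\nu$. A ranking $r$ induces the probability distribution $P_r(i,y):=\nu(i)p_r(i,y)$, where $y=\bot$ is included. We measure errors by the squared Hellinger distance:
$$d(Q,Q'):=\sum_x\big(\sqrt{Q(x)}-\sqrt{Q'(x)}\big)^2,\qquad \operatorname{err}(r):=d(P,P_r).$$
The total variation distance is at most $\sqrt d$.

## 1.2 A problem with entropy maximization

Let $s=1$. The usual way of fitting the kernel (1.1) is to minimize
$$L_n(r):=-\sum_{j=1}^n\ln p_r(X_j)+\lambda_n\|r\|^2,\qquad r\in\mathbb R^N.$$
For $\lambda_n=0$ a minimizer gives the maximum entropy grammar of the sample (Fischer, 2005, section 1.3.3). A positive $\lambda_n$ corresponds to a Gaussian prior.

Inconsistent likelihood estimates are classical (Neyman and Scott, 1948; Bahadur, 1958). The next result produces the Neyman–Scott effect inside a convex problem with five parameters.

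**Theorem 1.1.** *There are a generator with finite candidate sets, five constraints and an input distribution with the following property. Let $P=P_\theta$ with $\theta=0$, and let $0\le\lambda_n\le n$. Then, with probability tending to one, $L_n$ has a unique minimizer and its error exceeds $1/4$.*

*Proof.* Let $I=\mathbb N_0$ and $\nu(k)=1/((k+1)(k+2))$. Input $0$ has two candidates, with violation vectors $0$ and $e_5$. Write $\gamma(a):=(a,a^2,a^3,a^4)$.

Suppose the inputs below $k\ge1$ have been defined. Let $B_k$ be the maximum of $-\ln p_r(o|i)$ over $i<k$, $o\in O_i$ and $\|r\|\le3k$. Choose an integer $g_k$ with
$$kg_k>2+k^2(B_k+9k^2),\tag{1.2}$$
and set $\mu_k:=\lceil e^{2kg_k}\rceil$ and $M_k:=\mu_k^2$. Input $k$ has the following candidates:

- for each pair $a<b$ in $\mathbb N_{M_k}$, one *mixed* candidate with vector $\big(S_k(\gamma(a)+\gamma(b)),\,0\big)$;
- for each $a\in\mathbb N_{M_k}$, exactly $\mu_k$ *pure* candidates with vector $\big(2S_k\gamma(a),\,g_k\big)$.

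It remains to choose the integer $S_k$. Let $v_{ab}\in\mathbb R^4$ be the vector of non-constant coefficients of the polynomial $(t-a)^2(t-b)^2$, scaled to length one. On $\mathbb N_{M_k}$ the function $\langle v_{ab},\gamma(\cdot)\rangle$ is minimal exactly at $a$ and $b$. Its other values exceed the minimum by at least some $\tau_k>0$, which we take independent of $a,b$. Choose $S_k$ so that $\#O_k\cdot e^{-S_k\tau_k}\le1$.

With probability tending to one, the sample contains all candidates of inputs $0$ and $1$. Their difference vectors span $\mathbb R^5$. Then $L_n$ is strictly convex and tends to infinity with $\|r\|$, so it has a unique minimizer.

Let $k$ be the largest input in the sample, and let $k_0:=\lceil n^{3/4}\rceil$. We have $k<k_0$ with probability $(1-1/(k_0+1))^n$, which tends to zero. Some input $\ge k_0$ occurs twice with probability at most $n^2k_0^{-3}$, which also tends to zero. The fraction of pure candidates in $O_k$ is at most $2\mu_k/(\mu_k^2-1)$. So with probability tending to one, $n\le k^2$, input $k$ occurs once, and its output is a mixed candidate, say that of $a<b$.

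Apply (1.1) to this observation, keeping only the pure candidates of $a$ and $b$. Since $e^t+e^{-t}\ge1$ and the other terms of $L_n$ are non-negative,
$$L_n(r)\ge\ln\mu_k-g_kr_5\ge kg_k\qquad\text{whenever }r_5\le k.$$

Now take $r^\circ:=(v_{ab},2k)$, whose norm is at most $3k$. For the same observation, the sum in (1.1) at $r^\circ$ is at most $1+2\mu_ke^{-2kg_k}+1\le6$. Hence $L_n(r^\circ)\le2+n(B_k+9k^2)<kg_k$, by (1.2).

The minimizer therefore has $r_5>k\ge\sqrt n$. It gives the second candidate of input $0$ probability at most $e^{-\sqrt n}$, whereas the true probability is $1/2$. As $\nu(0)=1/2$, its error is at least $(2-\sqrt2)/2-o(1)$. □

Restricting the example to inputs $\le n^2$ changes the law of the sample by at most $1/n$ in total variation. So for every large $n$ the same failure occurs over some finite generator with five constraints.

## 1.3 The learning algorithm

The algorithm uses $2n$ observations, where $n\ge N$. Set
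$$\varepsilon:=\frac N{2n},\qquad w:=\frac s\varepsilon=\frac{2sn}N,\qquad\Gamma:=\{(1-\varepsilon)^m\mid m\in\mathbb N_0\}.$$
Every non-empty closed convex set has a unique point of least norm, which we call its *base point*. The intersection of an empty family of sets is understood to be $\mathcal R$.

**Step 1 (rough fit).** Say that $r$ *outbids* $r'$ at $x$ iff $p_r(x)>w\,p_{r'}(x)$. Let
$$b(r'):=\max_{r\in\mathcal R}\#\{j\le n\mid r\text{ outbids }r'\text{ at }X_j\}.$$
Choose $\bar r\in\mathcal R$ minimizing $b$.

**Step 2 (list).** For $j\le n$ let
$$\Gamma_j:=\Gamma\cap\big[p_{\bar r}(X_j)/(2w^2),\ w\,p_{\bar r}(X_j)\big].$$
Consider the sets $U(i,o,t)$, where $j\le n$, $i$ is the input of $X_j$, $o\in A(X_j)$ and $t\in\Gamma_j$. Let $\mathcal L$ consist of the base points of all non-empty intersections of at most $N$ of these sets.

**Step 3 (selection).** With $0/0:=0$, put
$$T(r,r'):=\frac1n\sum_{j=n+1}^{2n}\frac{\sqrt{p_{r'}(X_j)}-\sqrt{p_r(X_j)}}{\sqrt{p_{r'}(X_j)}+\sqrt{p_r(X_j)}}.\tag{1.3}$$
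Return a ranking $\hat R\in\mathcal L$ minimizing $\max_{r'\in\mathcal L}T(\cdot,r')$.

The extrema in step 1 exist, because the counts take finitely many values. Ties are broken by any fixed rule. Since $\mathcal X$ is countable, no questions of measurability arise.

We have $w\ge2$ and $1/\varepsilon\le w$, so $\#\Gamma_j\le1+\ln(2w^3)/\varepsilon\le w^4$. A set with at most $m$ elements, where $m\ge N$, has at most $(em/N)^N$ subsets of size at most $N$. Therefore
$$\#\mathcal L\le(e\,nsw^4/N)^N\le w^{6N}.\tag{1.4}$$

# Chapter 2. Convergence of the algorithm

Section 2.1 provides the probabilistic tool, which section 2.2 applies twice. Section 2.3 gives lower bounds, and section 2.4 returns to Jäger's update rule.

## 2.1 Corners of a random family of convex sets

Fix $\delta\in(0,1)$ and put
$$\Lambda:=N\ln(esn/N)+\ln(1/\delta).$$
Note that $\Lambda\ge N$.

Suppose each $x\in\mathcal X$ is assigned a family $\mathcal C(x)$ of at most $s$ closed convex subsets of $\mathcal R$. A *corner* of the sample is the base point of any non-empty intersection of sets taken from $\mathcal C(X_1),\dots,\mathcal C(X_n)$. Relative frequencies need not be reliable at all rankings simultaneously, but they are reliable at the corners.

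**Proposition 2.1.** *Let $(E_r)_{r\in\mathcal R}$ be any family of subsets of $\mathcal X$, and set $n_r:=\#\{j\le n\mid X_j\in E_r\}$. Suppose $\mathcal C$ and $(E_r)$ do not depend on the sample. Then each of the following statements holds with probability at least $1-\delta$:*

*(i) every corner $r$ satisfies $n_r\le2nP(E_r)+2\Lambda$;*

*(ii) every corner $r$ satisfies $nP(E_r)\le2n_r+3\Lambda$.*

*Proof.* Number the members of each $\mathcal C(x)$. By lemma A.1, every corner is the base point of an intersection indexed by a set $J\subseteq\mathbb N_n\times\mathbb N_s$ with $\#J\le N$. There are at most $(esn/N)^N=\delta e^\Lambda$ such index sets.

Fix $J$ and condition on the observations it refers to. If $J$ defines a corner $r$, that corner is now fixed. Write $p:=P(E_r)$. Among the remaining $n'\ge n-N$ observations, the number $B$ lying in $E_r$ is binomial with parameters $n'$ and $p$. Moreover $B\le n_r\le B+N$.

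We have $\mathrm Ee^B\le e^{2np}$ and $\mathrm Ee^{-B}\le e^{-n'p/2}$. By Markov's inequality, each of the bounds
$$B\le2np+\Lambda,\qquad n'p\le2B+2\Lambda$$
fails with probability at most $e^{-\Lambda}$. Sum over $J$, and use $np\le n'p+N$ and $N\le\Lambda$. □

## 2.2 A rate that does not depend on the generator

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Suppose that*

*(H1) the evaluation kernel is unimodal,*

*(H2) the ambiguity is at most $s$.*

*Then for every distribution $P$ on $\mathcal X$, every $n\ge N$ and every $\delta\in(0,1)$, the ranking returned by the algorithm satisfies*
$$\operatorname{err}(\hat R)\le C\Big(\inf_{r\in\mathcal R}\operatorname{err}(r)+\frac{N\ln(2sn/N)+\ln(1/\delta)}n\Big)$$
*with probability at least $1-\delta$.*

*Proof.* Fix $\theta\in\mathcal R$ and write $\Delta:=\operatorname{err}(\theta)$. The families of sets used below depend on $\theta$. This is allowed, since they appear only in the analysis.

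*The ranking $\theta$ is rarely outbid.* For $x$ with input $i$ let
$$\mathcal C(x):=\{U(i,o,p_\theta(x)/\varepsilon)\mid o\in A(x)\}.$$
Let $E_r$ be the set of all $x$ such that $r$ belongs to some member of $\mathcal C(x)$. On $E_r$ we have $p_\theta\le\varepsilon p_r$, so $P_\theta(E_r)\le\varepsilon$. By lemma B.1(i),
$$P(E_r)\le2\varepsilon+2\Delta\qquad\text{for all }r\in\mathcal R.$$

Suppose some ranking $r$ outbids $\theta$ at $X_j$ for all $j$ in a set $J\subseteq\mathbb N_n$. For each $j\in J$, one of the at most $s$ terms of $p_r(X_j)$ exceeds $wp_\theta(X_j)/s=p_\theta(X_j)/\varepsilon$. Thus $r$ lies in some $C_j\in\mathcal C(X_j)$. The base point $r'$ of $\bigcap_{j\in J}C_j$ is a corner, and $n_{r'}\ge\#J$. Proposition 2.1(i) now shows that, with probability at least $1-\delta$,
$$b(\theta)\le k:=4n(\varepsilon+\Delta)+2\Lambda.\tag{2.1}$$

Assume (2.1). Then $b(\bar r)\le k$ as well. Call $j\le n$ *good* if neither of $\theta$ and $\bar r$ outbids the other at $X_j$. All but at most $2k$ indices are good, and good indices satisfy
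$$p_{\bar r}(X_j)/w\le p_\theta(X_j)\le w\,p_{\bar r}(X_j).\tag{2.2}$$

*The list contains an accurate ranking.* For $p\in(0,1]$ let $[p]$ be the largest element of $\Gamma$ not exceeding $p$. Then $[p]\ge(1-\varepsilon)p\ge p/2$. Define a second family by
$$\mathcal C'(x):=\big\{U(i,o,[p_\theta(o|i)])\ \big|\ o\in A(x),\ p_\theta(o|i)>p_\theta(x)/w\big\}.$$
All these sets contain $\theta$. Let $r^*$ be the base point of the intersection of all members of $\mathcal C'(X_j)$ over all good $j$. It is a corner for $\mathcal C'$.

For good $j$, inequality (2.2) shows that every threshold occurring in $\mathcal C'(X_j)$ lies in $\Gamma_j$. Hence $r^*\in\mathcal L$, by lemma A.1.

The outputs omitted from $\mathcal C'(x)$ contribute at most $sp_\theta(x)/w=\varepsilon p_\theta(x)$ to $p_\theta(x)$. So for every good $j$,
$$p_{r^*}(X_j)\ge(1-\varepsilon)^2p_\theta(X_j)\ge(1-2\varepsilon)p_\theta(X_j).$$
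Apply proposition 2.1(ii) to $\mathcal C'$ and the sets $E'_r:=\{x\mid p_r(x)<(1-2\varepsilon)p_\theta(x)\}$. It covers all corners at once, so the dependence of the good indices on the sample does no harm. Outside a further event of probability at most $\delta$,
$$P(E'_{r^*})\le\frac{4k+3\Lambda}n=16(\varepsilon+\Delta)+\frac{11\Lambda}n.$$
Lemma B.1(ii), together with $\varepsilon\le\Lambda/(2n)$, gives
$$\operatorname{err}(r^*)\le10\Delta+8P(E'_{r^*})+8\varepsilon\le138\Delta+\frac{156\Lambda}n.$$

*Selection.* The list is independent of $X_{n+1},\dots,X_{2n}$. By lemma B.2 and (1.4), outside a third event of probability at most $\delta$,
$$\operatorname{err}(\hat R)\le48\operatorname{err}(r^*)+\frac{576\,\big(12N\ln w+\ln(1/\delta)\big)}n.$$
Choose $\theta$ with $\Delta\le\inf\operatorname{err}+1/n$, and replace $\delta$ by $\delta/3$. Since $N\ln w\ge N\ln2$, the remaining terms are absorbed into $C$. □

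The algorithm does not depend on $\delta$, so integrating the tail bound gives the corresponding bound in expectation. A learner who receives observations one at a time can rerun the algorithm whenever the sample has doubled. Taking $\delta=1/n$ and applying the Borel–Cantelli lemma, we find that almost surely the bound holds for all late runs.

**Remark.** For the kernel (1.1), the sum might diverge at $\hat R$ for some rare inputs. This is easily avoided. Let $\mathcal A$ be a non-empty convex set of rankings on which all the sums converge, such as Fischer's set $\mathcal R_+$. Let $\mathcal R$ be its closure, and let $r^\circ$ be a relative interior point of $\mathcal A$. Put
$$\phi(x):=\max_{o\in A(x)}\big(-\ln p_{r^\circ}(o|i)\big),\qquad\Phi:=\max_{j\le n}\phi(X_j),\qquad\lambda:=\frac1{n(1+\Phi)}.$$
Then $R':=(1-\lambda)\hat R+\lambda r^\circ$ belongs to $\mathcal A$. Hölder's inequality gives $p_{R'}(o|i)\ge p_{\hat R}(o|i)^{1-\lambda}p_{r^\circ}(o|i)^\lambda$. Thus $p_{R'}\ge(1-1/n)p_{\hat R}$ on $\{\phi\le\Phi\}$.

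With probability at least $1-\delta$ we have $P(\phi>\Phi)\le\ln(1/\delta)/n$. By lemma B.1(ii), theorem 2.1 also holds for $R'$, with a larger absolute constant.

## 2.3 Lower bounds

In this section a learner may be randomized, and may return any conditional distribution of overt forms given inputs. We write $\hat Q$ for that conditional distribution combined with $\nu$.

**Theorem 2.2.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge N\ge3$ and $s\ge2$. There are a finite generator with $N$ constraints and ambiguity at most $s$, and an input distribution, such that for the kernel (1.1) every learner using $n$ observations from $P_\theta$ satisfies*
$$\sup_\theta\mathrm E_\theta\,d(P_\theta,\hat Q)\ge c_0\min\Big\{1,\frac Nn\ln\frac{2sn}N\Big\}.$$
*For $s=1$ the same statement holds with right-hand side $c_0N/n$.*

*Proof.* Let $s\ge2$, and set
$$h:=\lfloor N/3\rfloor,\quad K:=s-1,\quad u:=n/h,\quad m:=\max\{16,\lceil u/\ln(Ku)\rceil\},\quad M:=Km.$$
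The inputs are the pairs $(l,S)$, where $l\in\mathbb N_h$ and $S$ is a $K$-element subset of $\mathbb N_M$. They are equally likely. We call $l$ the *block* of the input.

Input $(l,S)$ has two candidates with vector zero, whose overt forms are $0$ and $1$. For every $\alpha\in S$ it has a further candidate with overt form $1$. Its vector is $(\alpha^2,-2\alpha,1)$ in the $l$-th triple of constraints and zero elsewhere. Adding a common vector to all candidates makes the entries non-negative without changing (1.1). The ambiguity is $s$.

For $a\in\mathbb N_M^h$ and $t>0$, consider the ranking whose $l$-th triple is $t(1,a_l,a_l^2)$. It gives candidate $\alpha$ the penalty $t(\alpha-a_l)^2$. As $t\to\infty$, the probability of overt form $1$ tends to $2/3$ if $a_l\in S$, and to $1/2$ otherwise. Call the limiting distribution $Q_a$. On a finite space the expected error is continuous in the data distribution. So it suffices to bound the average error under $Q_a$, with $a$ uniformly distributed.

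Fix $l$ and condition on the other coordinates of $a$. Compare the law of the sample with the law in which all inputs of block $l$ have probabilities $1/2$. The Kullback–Leibler divergence of $(2/3,1/3)$ from $(1/2,1/2)$ is less than $1/16$. So the divergence between the two laws is at most
$$\frac u{16m}\le\frac{\ln(Ku)}{16}\le\frac{\ln M}8,$$
where we used $M\ge Ku/\ln(Ku)\ge\sqrt{Ku}$. This bounds the mutual information between $a_l$ and the sample. Since $M\ge16$, Fano's inequality shows that any guess of $a_l$ is wrong with probability at least $1-1/8-1/4>1/2$.

The distance $d$ is the average of the distances $d_l$ conditional on the blocks. Two different values of $a_l$ are separated by at least a fraction $1/m$ of the sets $S$. The distance between $(2/3,1/3)$ and $(1/2,1/2)$ exceeds $1/40$. So the two values are at $d_l$-distance at least $1/(40m)$.

Guess the value of $a_l$ closest to $\hat Q$. If this guess is wrong, the triangle inequality for $\sqrt{d_l}$ gives $d_l(Q_a,\hat Q)\ge1/(160m)$. The average error is thus at least $1/(320m)$. The assertion follows from
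$$\frac1m\ge\min\Big\{\frac1{16},\frac{\ln(Ku)}{2u}\Big\},\qquad u\le\frac{5n}N,\qquad 2\ln(Ku)\ge\ln\frac{2sn}N.$$

For $s=1$ take $N$ equally likely inputs, the $l$-th having two candidates with vectors $0$ and $e_l$. Give the second candidate probability $1/2\pm\beta$, with independent uniform signs and $\beta^2=N/(64n)$. Changing one sign changes the law of the sample by a divergence of at most $32\beta^2n/N=1/2$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$. The two alternatives are at $d_l$-distance at least $4\beta^2$. As before, the average error is at least $\beta^2/4$. □

The first generator also justifies a claim made in the introduction. Let $N=3$, and make all outputs visible. The first candidate of input $S$ has limiting probability $1/3$ if $a\in S$, and $1/2$ otherwise. For large $K$, every pattern of these two values can be realized on an arbitrarily large set of suitably chosen inputs.

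## 2.4 A gradual learner with step size tending to zero

Let $s=1$, and let the kernel be (1.1) on $\mathbb R^N$. Jäger's algorithm draws a competitor from the current grammar, which is impossible where the sum in (1.1) diverges. Fischer (2005, section 3.2.2) suggests rejecting updates that leave the admissible set. We damp the choice of competitor instead, so the learner need not know that set. The damping plays a role similar to that of the quadratic term in stochastic proximal methods (Asi and Duchi, 2019).

For $x=(i,o)$ write $z(\tilde o):=c(i,\tilde o)-c(i,o)$, and for $\eta\ge0$ set
$$\ell_\eta(r,x):=\ln\sum_{\tilde o\in O_i}\exp\Big(-\langle r,z(\tilde o)\rangle-\frac\eta2\|z(\tilde o)\|^2\Big).$$
This quantity is non-negative. As $\eta\downarrow0$ it increases to $\ell_0(r,x)=-\ln p_r(x)$. The cross entropy $f(r):=\mathrm E\,\ell_0(r,X_1)$ is Fischer's dual function.

Start at any $R_1\in\mathbb R^N$. On observing $X_n$, draw a candidate $\tilde O_n$ from
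$$q_n(\tilde o):=\exp\Big(-\langle R_n,z(\tilde o)\rangle-\frac{\|z(\tilde o)\|^2}{2n}-\ell_{1/n}(R_n,X_n)\Big),$$
and apply Jäger's update $R_{n+1}:=R_n+z(\tilde O_n)/n$.

**Theorem 2.3.** *Suppose $f$ has a finite minimum, attained at a unique $\hat r\in\mathbb R^N$. Then the recursion is well defined, and $R_n\to\hat r$ almost surely.*

No moments of $c$ are assumed, and $\hat r$ may lie on the boundary of the set where $f$ is finite.

*Proof.* Completing the square gives $\ell_\eta(r,x)\le\ell_0(\hat r,x)+\|r-\hat r\|^2/(2\eta)$. This is finite whenever $P(x)>0$, so $q_n$ is well defined.

Fix $\rho>0$, and put $f_m(r):=\mathrm E\min\{m,\ell_{1/m}(r,X_1)\}$. We claim that for some $m\in\mathbb N$,
$$f_m(r)\ge f(\hat r)+1/m\qquad\text{whenever }\|r-\hat r\|\ge\rho.\tag{2.3}$$
Otherwise, choose a counterexample $r_m$ for each $m$. If a subsequence converges to some $r$, then two applications of Fatou's lemma give $f(r)\le f(\hat r)$, contradicting uniqueness.

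So $\|r_m\|\to\infty$, and $r_m/\|r_m\|\to v$ along a subsequence. Suppose $\langle v,z(\tilde o)\rangle<0$ for some $x$ with $P(x)>0$ and some $\tilde o$. Then $f_m(r_m)\to\infty$ along that subsequence, which is impossible. Hence all these inner products are non-negative, and $f(\hat r+v)\le f(\hat r)$. This again contradicts uniqueness, so (2.3) holds.

Let $V_n:=\|R_n-\hat r\|^2/2$, and let $\xi_n:=\ln\big(p_{\hat r}(\tilde O_n|i)/q_n(\tilde O_n)\big)$, where $i$ is the input of $X_n$. Given the past and $X_n$, the variable $e^{\xi_n}$ has mean one. Expanding the square yields the identity
$$V_{n+1}-V_n=\frac1n\big(\ell_0(\hat r,X_n)-\ell_{1/n}(R_n,X_n)+\xi_n\big).$$
Put $\kappa:=1/(2m)$, and define
$$\alpha_n:=\ell_0(\hat r,X_n)-f(\hat r),\qquad\beta_n:=f_m(R_n)-\min\{m,\ell_{1/m}(R_n,X_n)\}.$$
With $\zeta_n:=\alpha_n+\beta_n+\xi_n-\kappa$, we obtain for $n\ge m$
$$V_{n+1}-V_n\le\frac1n\big(f(\hat r)-f_m(R_n)+\kappa+\zeta_n\big).\tag{2.4}$$

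Let $D_n:=\sup_{n'\ge n}\sum_{k=n}^{n'}\zeta_k/k$. Then $\limsup D_n\le0$ almost surely, for the following three reasons.

- The $\beta_k$ are bounded martingale differences, so $\sum\beta_k/k$ converges.
- By Jensen's inequality, $\exp\big(n\sum_{k=n}^{n'}\xi_k/k\big)$ is a supermartingale in $n'$. So $\sup_{n'}\sum_{k=n}^{n'}\xi_k/k$ exceeds $n^{-1/2}$ with probability at most $e^{-\sqrt n}$, which is summable.
- The strong law gives $\alpha_1+\dots+\alpha_k=o(k)$. Summation by parts then gives $\sup_{n'}\sum_{k=n}^{n'}(\alpha_k-\kappa)/k\le o(1)$.

Suppose $\|R_k-\hat r\|\ge\rho$ for $n\le k\le n'$, where $n\ge m$. By (2.3) and (2.4),
$$V_{n'+1}-V_n\le D_n-\kappa\sum_{k=n}^{n'}\frac1k.$$
Hence the rankings enter the ball of radius $\rho$ about $\hat r$ infinitely often, and $V$ gains at most $o(1)$ during a late excursion. By (2.4) and $f_m\ge0$, the step which starts an excursion also adds at most $o(1)$. Thus $\limsup V_n\le\rho^2/2$ almost surely. Let $\rho$ tend to zero along a sequence. □

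# Chapter 3. Interpretation of the convergence results

## 3.1 What the number of constraints controls

Suppose there is no hidden structure, and the data come from a maximum entropy grammar. By theorem 2.1, accuracy $\epsilon$ in total variation is reached after $O(N\epsilon^{-2}\ln(2/\epsilon))$ observations, whatever the generator. The same holds when the data are only a limit of such grammars. This includes categorical patterns which no finite ranking produces. For other data, the error is within a constant factor of the best possible, up to the same sampling term.

Infinite candidate sets therefore cost nothing in the bound, while hidden structure has a definite price. By theorems 2.1 and 2.2, it adds a term of order $N\ln s$, and this term cannot be avoided. With unbounded ambiguity there is no uniform rate, even for three constraints.

Theorem 2.1 also covers a learner who hears only outputs, provided the input frequencies are known and each output belongs to at most $s$ inputs. Treat each pair $(i,o)$ as a candidate for one dummy input, with probability $\nu(i)p_r(o|i)$ and overt form $o$. This kernel is again unimodal.

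## 3.2 Possible extensions and conclusions

Theorem 1.1 separates two uses of the maximum entropy principle. As a way of defining a class of grammars, it gives a class that is learnable over every generator. As a way of fitting a grammar to a sample, it lets one observation outweigh all the others. Step 1 of our algorithm prevents this by counting observations instead of adding their log likelihoods.

Our two learners have different strengths. The gradual learner keeps only a ranking and a step counter, but it needs a finite cross entropy with a unique minimizer, and it comes with no rate. The algorithm of section 1.3 needs no assumption on the data distribution, but it stores its sample and searches a list whose length is exponential in $N$.

Two questions remain open for maximum entropy grammars without hidden structure. One is whether the logarithm in theorem 2.1 can be removed. The other is whether a comparable rate can be reached in polynomial time, or with little memory.

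# Appendix A. Convex sets

Helly's theorem states the following (Matoušek, 2002). If a finite family of at least $N+1$ convex subsets of $\mathbb R^N$ has empty intersection, then so do some $N+1$ of its members.

**Lemma A.1.** *Let $C_1,\dots,C_m$ be closed convex subsets of $\mathcal R$ with a common point. Then the base point $r^*$ of their intersection is the base point of the intersection of at most $N$ of them.*

*Proof.* We may assume $m>N$. The convex set $B:=\{r\in\mathcal R\mid\|r\|<\|r^*\|\}$ does not meet $\bigcap_jC_j$. By Helly's theorem, some $N+1$ of the sets $B,C_1,\dots,C_m$ have no common point. One of them must be $B$. The intersection of the other $N$ contains $r^*$ and no point of smaller norm. □

# Appendix B. Hellinger distance and selection from a list

**Lemma B.1.** *(i) For probability distributions $Q,Q'$ and any set $E$, we have $Q(E)\le2Q'(E)+2d(Q,Q')$.*

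*(ii) Let $\alpha\ge0$. If $P\{x\mid p_r(x)<(1-\alpha)p_\theta(x)\}\le\gamma$, then $\operatorname{err}(r)\le10\operatorname{err}(\theta)+8\gamma+4\alpha$.*

*Proof.* The triangle inequality in $\ell^2(E)$ gives $\sqrt{Q(E)}\le\sqrt{Q'(E)}+\sqrt{d(Q,Q')}$, which implies (i).

For (ii), let $E$ be the stated set together with all pairs $(i,\bot)$, so that $P(E)\le\gamma$. Using (i),
$$d(P_\theta,P_r)\le\sum|P_\theta-P_r|=2\sum(P_\theta-P_r)_+\le2\alpha+2P_\theta(E)\le2\alpha+4\gamma+4\operatorname{err}(\theta).$$
Finally, $\operatorname{err}(r)\le2\operatorname{err}(\theta)+2d(P_\theta,P_r)$. □

The next lemma is a special case of the theory in Baraud and Birgé (2018). We include a proof for completeness.

**Lemma B.2.** *Let $\mathcal L$ be a fixed list of $M$ rankings. Let $\hat R$ be chosen as in step 3, and put $\tau:=24\ln(M^2/\delta)/n$. With probability at least $1-\delta$,*
$$\operatorname{err}(\hat R)\le48\min_{r\in\mathcal L}\operatorname{err}(r)+24\tau.$$

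*Proof.* Fix $r,r'\in\mathcal L$, and write $A:=\operatorname{err}(r)$ and $B:=\operatorname{err}(r')$. In $\ell^2$ consider
$$u:=\sqrt P,\qquad a:=\sqrt{P_r},\qquad b:=\sqrt{P_{r'}},\qquad v:=(a+b)/2.$$
The input frequencies cancel, so the summand in (1.3) is the value at $X_j$ of $\psi:=(b-a)/(b+a)$. We have $|\psi|\le1$, $2v\psi=b-a$ and $\sum v^2\psi=0$.

Write $u^2=v^2+2v(u-v)+(u-v)^2$. Since $\|u-v\|\le(\sqrt A+\sqrt B)/2$, we get
$$\mathrm E\psi\le\langle u-v,b-a\rangle+\|u-v\|^2\le\frac{A-B}2+A+\frac B3=\frac32A-\frac16B,$$
$$\mathrm E\psi^2\le2\|u-v\|^2+\tfrac12\|b-a\|^2\le2(A+B).$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, it follows that $\mathrm Ee^{\psi/24}\le\exp\big((2A-B/12)/24\big)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$T(r,r')\le2\operatorname{err}(r)-\tfrac1{12}\operatorname{err}(r')+\tau\qquad\text{for all }r,r'\in\mathcal L.$$

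Let $r^*$ minimize the error over $\mathcal L$. By the antisymmetry of $T$ and the choice of $\hat R$,
$$\tfrac1{12}\operatorname{err}(\hat R)-2\operatorname{err}(r^*)-\tau\le T(\hat R,r^*)\le\max_{r'\in\mathcal L}T(r^*,r')\le2\operatorname{err}(r^*)+\tau.\qquad\square$$

# Bibliography

H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 67(6), 2020.

H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 29(3), 2019.

R. R. Bahadur. Examples of inconsistency of maximum likelihood estimates. *Sankhyā*, 20, 1958.

Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 46(6B), 2018.

Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. *J. Statist. Plann. Inference*, 233, 2024.

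P. Boersma and J. Pater. Convergence properties of a gradual learning algorithm for Harmonic Grammar. In *Harmonic Grammar and Harmonic Serialism*. Equinox, 2016.

G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 102, 2005.

S. B. Cohen and N. A. Smith. Empirical risk minimization for probabilistic grammars: sample complexity and hardness of learning. *Computational Linguistics*, 38(3), 2012.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Conference on Learning Theory*, 2014.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

M. Fischer. *A Robbins-Monro type learning algorithm for an entropy maximizing version of stochastic Optimality Theory*. Master's thesis, Humboldt University Berlin, 2005.

S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21, 1995.

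S. Goldwater and M. Johnson. Learning OT constraint rankings using a maximum entropy model. In *Proceedings of the Stockholm Workshop on Variation within Optimality Theory*, 2003.

G. Jäger. Maximum entropy models and stochastic Optimality Theory. Manuscript, 2003.

M. Katchalski and A. Liu. A problem of geometry in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 75, 1979.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

J. Riggle. The complexity of ranking hypotheses in Optimality Theory. *Computational Linguistics*, 35(1), 2009.

B. Tesar and P. Smolensky. *Learnability in Optimality Theory*. MIT Press, 2000.
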